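# Optimal nonparametric estimation and testing of thinning operators in integer-valued autoregressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well the thinning operator of an INAR($p$) process can be learned when neither the thinning distributions nor the innovation distribution are specified. Suppose that $T$ counts of typical size $\mu$ are observed and that the thinning distributions have bounded $q$-th moments. We prove that the minimax total variation risk has exact order $\min\{1,\mu/\log^2T\}^q$, jointly in $T$ and $\mu$. Uniformly consistent estimation is therefore possible if and only if $\log T/\sqrt\mu\to\infty$. The condition becomes $\log T/\mu^{1/3}\to\infty$ for Poisson-type innovations and finite thinning variance, and $\log T/\log\mu\to\infty$ for thinning distributions with exponential tails. The unrestricted nonparametric maximum likelihood estimator attains all three thresholds without tuning. For the INAR(1) model we also obtain necessary and sufficient conditions for testing a given operator against all others. Binomial thinning can be tested if and only if $T/\mu^2\to\infty$, whereas no sample size polynomial in $\mu$ suffices for Poisson or geometric thinning.

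*Keywords:* Branching processes with immigration, count time series, minimax rates, nonparametric maximum likelihood, specification tests.

*JEL codes:* C12, C14, C22.

## 1 Introduction

Integer-valued autoregressive (INAR) models describe a count as the sum of an innovation and of contributions generated by the units counted at earlier dates. The distribution of one contribution defines the thinning operator. The models of McKenzie (1985), Al-Osh and Alzaid (1987) and Du and Li (1991) use binomial thinning, under which a contribution is zero or one. Latour (1998) allows general distributions, and Poisson, geometric and many other operators are in use. The choice matters for interpretation, since it separates survival from reproduction, and homogeneous reproduction from occasional large bursts.

Existing theory gives limited guidance on whether data can settle this choice. Drost, van den Akker and Werker (2009) prove that nonparametric maximum likelihood is $\sqrt T$-consistent and efficient when the innovation distribution is unspecified. Faymonville and Jentsch (2025) develop the corresponding bootstrap. Both papers maintain binomial thinning. Armillotta and Gorgi (2024) leave the thinning distribution unspecified as well, and use a pseudo-variance quasi-likelihood to estimate its first two moments and to test its dispersion. They also find numerically that their restricted Gaussian estimator performs nearly as well as maximum likelihood, and they relate this to the size of the counts. Their findings raise two questions. How much more than a few moments of the operator can be recovered, and how does the answer depend on the size of the counts?

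Impossibility results are known in neighbouring settings. Lockhart (1982) shows that, apart from lattice information, one trajectory of a supercritical branching process reveals only the offspring mean and variance. Braunsteins, Hautphenne and Kerlidis (2025) study this question for controlled branching processes. Duval (2014) shows that a compound Poisson process cannot be recovered from its increments when the sampling step grows fast enough. To our knowledge, neither minimax rates nor necessary and sufficient sample sizes are available for the thinning distribution of a stationary INAR process.

This paper provides both. Let $\mu$ denote the order of magnitude of the counts. Under a bound on the $q$-th moments of the thinning distributions, the minimax risk has order
$$\min\{1,\ \mu/\log^2T\}^q ,$$
with constants that depend on neither $T$ nor $\mu$. The sample size must thus be exponential in $\sqrt\mu$, even to estimate the probability that a unit contributes nothing. We obtain analogous results for Poisson-type innovations and for light-tailed thinning. A single estimator, the unrestricted nonparametric maximum likelihood estimator (NPMLE), attains each threshold. We then show that the cost of testing a given operator depends on its tail. It is polynomial in $\mu$ for bounded contributions, superpolynomial for unbounded light-tailed contributions, and exponential in $\sqrt\mu$ for power tails.

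The proofs use complex analysis of generating functions. The idea of propagating smallness from a short arc of the unit circle goes back to Borwein and Erdélyi (1997). It yields sample sizes that are exponential in a cube root for mean-based trace reconstruction (De, O'Donnell and Servedio, 2017; Nazarov and Peres, 2017) and for noisy population recovery (Polyanskiy, Suresh and Wu, 2017). Our exponent $1/3$ has the same origin. Those problems have independent observations and a known linear channel. Here the observations are dependent, the model is nonlinear in the thinning distribution, and the innovation generating function is unknown and may vanish. Moment matching and Newton interpolation, which we use for light tails, are familiar from mixture models; see Wu and Yang (2020).

Section 2 defines the model and the estimator. Section 3 gives the risk bounds and Section 4 shows that they cannot be improved. Section 5 treats specification tests and Section 6 concludes. All proofs are in Appendix A.

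## 2 Specification and estimation

### 2.1 The nonparametric maximum likelihood estimator

Let $\mathbb N=\{0,1,\dots\}$. For a power series $f(z)=\sum_{j\ge0}f[j]z^j$, write
$$\|f\|=\sum_j|f[j]|,\qquad \|f\|_\infty=\sup_{|z|\le1}|f(z)|.$$
Then $\|f\|_\infty\le\|f\|$ and $\|fg\|\le\|f\|\,\|g\|$. We identify a distribution on $\mathbb N$ with its generating function. Products therefore represent convolutions, and $\|F-F'\|$ is twice the total variation distance between two distributions $F$ and $F'$.

The INAR($p$) model is
$$Y_t=\sum_{i=1}^p\sum_{j=1}^{Y_{t-i}}X_{t,i,j}+\varepsilon_t,\qquad t\in\mathbb Z,\tag{1}$$
where the variables $X_{t,i,j}\sim F_i$ and $\varepsilon_t\sim G$ are all independent. The parameter is $\theta=(F_1,\dots,F_p,G)$, and $a_i$ denotes the mean of $F_i$. Given that $N_t=(Y_{t-1},\dots,Y_{t-p})$ equals $\mathbf n\in\mathbb N^p$, the distribution of $Y_t$ is
$$P_{\theta,\mathbf n}=G\,F_1^{n_1}\cdots F_p^{n_p}.$$

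We observe $Y_{1-p},\dots,Y_T$ from the stationary solution of (1). The NPMLE $\hat\theta=(\hat F_1,\dots,\hat F_p,\hat G)$ is any maximizer of
$$L_T(\theta)=\frac1T\sum_{t=1}^T\log P_{\theta,N_t}[Y_t]\tag{2}$$
over all $(p+1)$-tuples of distributions on $\mathbb N$. Moving the mass above $\max_tY_t$ to zero does not decrease (2), so a maximizer exists by compactness. Uniqueness is not needed.

### 2.2 Examples

**Example 1 (bounded contributions).** Binomial thinning has $F(z)=1-a+az$. Allowing each unit to disappear, survive or split in two gives a distribution with support $\{0,1,2\}$.

**Example 2 (light tails).** Poisson thinning has $F(z)=e^{a(z-1)}$ and geometric thinning has $F(z)=(1+a-az)^{-1}$. These operators, like negative binomial thinning, have infinite support and an exponential moment.

**Example 3 (power tails).** A geometric contribution whose success probability is beta distributed across units has probabilities that decay like a power of $j$. Such an operator describes rare large bursts.

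## 3 Asymptotic theory

Fix $\eta\in(0,1/10]$, $q\ge1$, $B\ge1$ and $\tau>0$. We use the following conditions.

**A1** $\ a_1+\dots+a_p\le1-\eta$ and $F_1[0]\le1-\eta$.

**A2** $\ \mathrm E\varepsilon_t\le\mu$ and $\mathrm P(\varepsilon_t\ge\eta\mu)\ge\eta$.

**A3** $\ \sum_jj^qF_i[j]\le B$ for all $i$.

**A4** $\ G$ is infinitely divisible with variance at most $B\mu$.

**A5** $\ \sum_je^{\tau j}F_i[j]\le B$ for all $i$, where $B\ge1+e^\tau$.

Condition A1 gives stationarity and ensures that thinning is present. Condition A2 sets the size of the counts: together with A1, it implies $\eta^2\mu\le\mathrm EY_t\le\mu/\eta$. No smoothness, aperiodicity or higher moments of $G$ are required. Condition A4 covers Poisson innovations, as well as negative binomial and other compound Poisson innovations with a bounded dispersion index.

Let $\Theta(\mu)$ be the set of parameters satisfying A1–A2. We consider three subsets:

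- $\Theta_{\rm mom}(\mu)$ adds A3, and equals $\Theta(\mu)$ when $q=1$.
- $\Theta_{\rm id}(\mu)$ adds A3, with $q\ge2$, and A4.
- $\Theta_{\exp}(\mu)$ adds A5.

Throughout, $T\ge2$ and $\mu\ge\mu_0$. The constant $\mu_0\ge2$ is sufficiently large and $c_0\in(0,1]$ is sufficiently small. These constants, and the generic positive constants $c$ and $C$, depend only on $p,\eta,q,B,\tau$.

The first result shows that the predictive distributions are learned from polynomially many observations. Let $\pi$ be the stationary distribution of $N_t$ under $\theta$.

**Proposition 1.** *For every $\theta\in\Theta(\mu)$,*
$$\mathrm E_\theta\sum_{\mathbf n}\pi(\mathbf n)\,\|P_{\hat\theta,\mathbf n}-P_{\theta,\mathbf n}\|\le C\sqrt\mu\;T^{-1/(4p+12)}.$$

The exponent is not optimized, because any polynomial rate suffices below. For the thinning distributions, define
$$\mathcal L(\tilde\theta,\theta)=\sum_{i=1}^p\|\tilde F_i-F_i\|,\qquad K=\frac{\log T}{\log(2+\mu/\log T)}.$$

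**Theorem 1.** *The NPMLE satisfies the following bounds.*

*(i) For $\theta\in\Theta_{\rm mom}(\mu)$, $\quad\mathrm E_\theta\mathcal L(\hat\theta,\theta)\le C\min\{1,\mu/\log^2T\}^{q}$.*

*(ii) For $\theta\in\Theta_{\rm id}(\mu)$ and $\log T\le c_0\mu$, $\quad\mathrm E_\theta\mathcal L(\hat\theta,\theta)\le C\min\{1,\mu/\log^3T\}^{q/2}$.*

*(iii) For $\theta\in\Theta_{\exp}(\mu)$, $\quad\mathrm E_\theta\mathcal L(\hat\theta,\theta)\le Ce^{-cK}$.*

The estimator is the same in all three statements. It uses no knowledge of $\mu$ or of the class that contains $\theta$.

## 4 Efficiency of the NPMLE

### 4.1 Lower bounds

For a class $\Theta'$, let $R_T(\Theta')=\inf_{\tilde\theta}\sup_{\theta\in\Theta'}\mathrm E_\theta\mathcal L(\tilde\theta,\theta)$, where the infimum runs over all estimators.

**Theorem 2.** *The minimax risks satisfy the following bounds.*

*(i) $R_T(\Theta_{\rm mom}(\mu))\ge c\min\{1,\mu/\log^2T\}^{q}$.*

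*(ii) $R_T(\Theta_{\rm id}(\mu))\ge c\min\{1,\mu/\log^3T\}^{q/2}$ if $\log T\le c_0\mu$.*

*(iii) $R_T(\Theta_{\exp}(\mu))\ge ce^{-CK}$.*

*The bounds remain valid if the estimator is told $G$. In (ii) and (iii), one may take $G$ to be Poisson with mean $\mu$.*

In (i) and (ii), the NPMLE is thus minimax up to a constant factor. In (iii), the two bounds agree up to the constant in the exponent. In all three cases they determine exactly when consistent estimation is possible.

**Corollary 1.** *Let $T\to\infty$ and $\mu=\mu_T\ge\mu_0$. A uniformly consistent estimator of the thinning distributions exists*

- *over $\Theta_{\rm mom}(\mu)$ if and only if $\log T/\mu^{1/2}\to\infty$;*
- *over $\Theta_{\rm id}(\mu)$ if and only if $\log T/\mu^{1/3}\to\infty$;*
- *over $\Theta_{\exp}(\mu)$ if and only if $\log T/\log\mu\to\infty$.*

*The NPMLE is uniformly consistent whenever any estimator is. The same conditions are necessary and sufficient for estimating the single probability $F_1[0]$.*

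### 4.2 Comparison to existing results

The $\sqrt T$ rates of Drost, van den Akker and Werker (2009) and of Armillotta and Gorgi (2024) concern a fixed parameter. Pointwise statements of that kind are possible here too. For example, when $p=1$ and the states $0$ and $1$ have positive probability, each $F_1[j]$ is a smooth function of finitely many transition probabilities, because $F_1=P_{\theta,1}/P_{\theta,0}$. Theorem 2 quantifies how far any such statement is from being uniform.

The exponents can be read as follows. For $\log T\le\mu$, the data determine a thinning generating function, to within a negative power of $T$, on a part of the unit circle of some length $s$. For Poisson innovations, $s$ has order $(\log T/\mu)^{1/2}$. For the least favourable innovations, it has order $\log T/\mu$. Analytic continuation then recovers about $s\log T$ probabilities, and the risk is the mass that A3 allows beyond them.

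The least favourable innovations are ordinary distributions when $\log T\le c\mu$: they are shifted sums of a binomial and a negative binomial variable. The competing processes used for (i) and (ii) have identical conditional means and variances, so they satisfy the same restrictions between mean and variance parameters.

## 5 Testing restrictions

Let $p=1$ and write $F=F_1$. Fix a distribution $F^\circ$ with mean at most $1-\eta$ and $F^\circ[0]<1-\eta$. Let $T\to\infty$ and $\mu=\mu_T\to\infty$. We call $F^\circ$ *testable* if, for every $\epsilon>0$, there are tests of
$$H_0:F=F^\circ\qquad\text{against}\qquad H_1:\|F-F^\circ\|\ge\epsilon$$
whose two error probabilities tend to zero uniformly over $\Theta(\mu)$. The tests may depend on $\mu$. The innovation distribution is unknown under both hypotheses, and the alternatives need no moment beyond the first.

**Theorem 3.**

*(i) If $F^\circ$ has support $\{0,\dots,k\}$, it is testable if and only if $T/\mu^{2k}\to\infty$.*

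*(ii) If $F^\circ$ has infinite support and an exponential moment, it is testable if and only if $\log T/\log\mu\to\infty$.*

*(iii) If $\inf_j(1+j)^bF^\circ[j]>0$ for some $b$, it is testable if and only if $\log T/\sqrt\mu\to\infty$.*

The three cases correspond to Examples 1–3. For binomial thinning, the alternative in the lower bound has the same mean as $F^\circ$ and a strictly larger variance. Hence $T/\mu^2\to\infty$ is also necessary for uniform consistency over $\Theta(\mu)$ of any test of the binomial dispersion restriction studied by Armillotta and Gorgi (2024). For Poisson and geometric thinning, every polynomial sample size leaves some fixed alternative that cannot be detected consistently, even with known Poisson innovations.

## 6 Conclusions

The predictive distributions of an INAR process can be learned from a number of observations that is polynomial in the size of the counts. The thinning mechanism behind them in general cannot. We have found the sample sizes that it requires and shown that unrestricted maximum likelihood attains them. This gives a reason to work with low-order features of the operator, as pseudo-variance methods do, when counts are large.

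The results concern orders of magnitude. They do not supply numerical constants for a given data set, and they do not address the computation of a global maximizer of (2).

## Appendix A. Proofs of results

### A.1 Proofs

We use three standard facts. First, for distributions $F,\tilde F$ and $J\ge0$,
$$\|F-\tilde F\|=2\sum_j(F[j]-\tilde F[j])^+\le2\sum_{j\le J}|F[j]-\tilde F[j]|+2\sum_{j>J}F[j].\tag{A.1}$$
Second, by Jensen's inequality, a distribution $F$ with mean at most $m$ satisfies $F(x)\ge x^m$ on $(0,1]$.

Third, let $\omega_z$ be harmonic measure on the unit circle seen from $z$, so that $\omega_0$ is normalized arc length. The formula for the Poisson kernel gives
$$\frac{1-|z|}2\,\omega_0\le\omega_z\le\frac2{1-|z|}\,\omega_0.\tag{A.2}$$
If $\|f\|\le1$ and $|f|\le e^{-b}$ on a Borel subset $\mathcal A$ of the circle, subharmonicity of $\log|f|$ gives the two-constants inequality
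$$|f(z)|\le e^{-b\,\omega_z(\mathcal A)},\qquad|z|<1.\tag{A.3}$$

We write $Z_t=(N_t,Y_t)$. For a nonnegative vector, $|\cdot|$ denotes the sum of its coordinates.

**Proof of Proposition 1.** Let $Q$ be the distribution of $Z_t$. Let $\hat Q$ and $\hat\pi$ be the empirical distributions of $Z_t$ and $N_t$, and put $D=\mathrm{KL}(\hat Q\,\|\,Q)$. The chain rule gives
$$D=\mathrm{KL}(\hat\pi\,\|\,\pi)+\mathrm{KL}(\hat Q\,\|\,\hat\pi P_\theta).$$
Since $L_T(\hat\theta)\ge L_T(\theta)$, we also have $\mathrm{KL}(\hat Q\,\|\,\hat\pi P_{\hat\theta})\le D$. Pinsker's inequality, applied to these three divergences, yields
$$\sum_{\mathbf n}\pi(\mathbf n)\|P_{\hat\theta,\mathbf n}-P_{\theta,\mathbf n}\|\le2\sum_{\mathbf n}|\hat\pi(\mathbf n)-\pi(\mathbf n)|+\sum_{\mathbf n}\hat\pi(\mathbf n)\|P_{\hat\theta,\mathbf n}-P_{\theta,\mathbf n}\|\le4\sqrt{2D}.$$

Put $\alpha=1/(2p+6)$. For $x$ with $Q(x)>0$, the variable $U=\hat Q(x)/Q(x)$ has mean one. Jensen's inequality under the measure $U\,d\mathrm P$ gives
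$$\mathrm E\,U\log U\le\log(1+\operatorname{Var}U)\le\alpha^{-1}(\operatorname{Var}U)^\alpha.$$
By Lemma 1, $\operatorname{Var}\hat Q(x)\le C\mu/T$. Hence $\mathrm ED\le C(\mu/T)^\alpha\sum_xQ(x)^{1-2\alpha}$. By Hölder's inequality,
$$\sum_xQ(x)^{1-2\alpha}\le\big(\mathrm E(1+|Z_t|)\big)^{1-2\alpha}\Big(\sum_{x\in\mathbb N^{p+1}}(1+|x|)^{-p-2}\Big)^{2\alpha}\le C\mu^{1-2\alpha}.$$
Thus $\mathrm ED\le C\mu T^{-\alpha}$, and the claim follows. $\square$

**Proof of Theorem 1.** Put $\ell=(\log T)/(12p+36)$. If $e^\ell<\mu^{p+1}$, then $\log T\le C\log\mu$. In that case $\mu/\log^2T$ and $\mu/\log^3T$ are bounded below and $K$ is bounded above, so all claims follow from $\mathcal L\le2p$. Assume from now on that $e^\ell\ge\mu^{p+1}$.

Fix $i$ and write $F=F_i$, $\hat F=\hat F_i$ and $f=F-\hat F$. Take $\mathbf n$ and $d\le2/\eta$ from Lemma 2, and put $P=P_{\theta,\mathbf n}$ and $\hat P=P_{\hat\theta,\mathbf n}$. Then
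$$P(F^d-\hat F^d)=(PF^d-\hat P\hat F^d)+(\hat P-P)\hat F^d.$$
The two differences on the right are the errors in the transition distributions at $\mathbf n+d\mathbf e_i$ and at $\mathbf n$. By Lemma 2 and Proposition 1, the left side has expected norm at most $C\mu^{p+1/2}e^{-3\ell}\le Ce^{-2\ell}$. Outside an event of probability $Ce^{-\ell}$, we therefore have
$$\|P(F^d-\hat F^d)\|\le e^{-\ell}.\tag{A.4}$$
The contribution of the exceptional event is dominated by each of the claimed bounds, so we may assume (A.4).

The series $H=d^{-1}P\sum_{j=0}^{d-1}F^j\hat F^{d-1-j}$ is a distribution, and $H\ge d^{-1}PF^{d-1}$ on $(0,1]$. Consequently, with $m=C\mu\ge1$ for a fixed constant $C$,
$$\|fH\|_\infty\le e^{-\ell},\qquad H(x)\ge d^{-1}x^m\quad(0<x\le1).\tag{A.5}$$

*(i)* Let $\Lambda=\ell^2/m$. We may assume that $\Lambda$ exceeds a large constant, since otherwise the claim is trivial. Lemma 3, (A.1) with $J=c\Lambda$, and A3 give
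$$\|f\|\le C\Lambda e^{-c\sqrt\Lambda}+2B(c\Lambda)^{-q}\le C\Lambda^{-q}.$$

*(ii)* The Lévy–Khintchine formula and $1-\cos y\le y^2/2$ give $|G(e^{iu})|\ge e^{-B\mu u^2/2}$. Since $q\ge2$, each thinning distribution satisfies $|F_j(e^{iu})|\ge1-Bu^2/2\ge e^{-Bu^2}$ when $Bu^2\le1$. As $\ell\le\mu$, it follows that $|PF^d|\ge e^{-\ell/2}$ on the arc $|u|\le s$, where $s=c\sqrt{\ell/\mu}$.

Let $\Lambda=\ell s$, which we may again assume to be large. By (A.4), $|1-(\hat F/F)^d|\le e^{-\ell/2}\le1/2$ on the arc. The ratio $\hat F/F$ is continuous there and equals one at $u=0$. It is therefore the principal $d$-th root of $(\hat F/F)^d$, and so $|f|\le2e^{-\ell/2}$ on the arc.

By (A.2) and (A.3), $|f|\le2e^{-c\Lambda}$ on $|z|=1/2$. Cauchy's estimate gives $|f[j]|\le2^{j+1}e^{-c\Lambda}$. Taking $J$ to be a small multiple of $\Lambda$ in (A.1) yields $\|f\|\le C\Lambda^{-q}$.

*(iii)* Put $\tau_1=e^\tau-1$ and $s=\min\{\tau_1/4,\,1/2,\,\ell/(4m)\}$. On $[1-s,1]$ we have $x^{-m}\le e^{\ell/2}$, so (A.5) implies
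$$\sup_{1-s\le x\le1}|F(x)-\hat F(x)|\le(2/\eta)e^{-\ell/2}.\tag{A.6}$$
This step does not use A5. It remains to show that, for $F$ satisfying A5 and any distribution $\tilde F$,
$$\sup_{1-s\le x\le1}|F(x)-\tilde F(x)|\le(4/\eta)e^{-\ell/2}\quad\Longrightarrow\quad\|F-\tilde F\|\le Ce^{-cK}.\tag{A.7}$$

Let $\nu=\lfloor\ell/(4\log(11/s))\rfloor$. Then $\nu+1\ge cK$, so we may assume $\nu\ge1$. Expanding $F(1+\tau_1)\le B$ shows that $\sum_j\binom j\nu F[j]\le B\tau_1^{-\nu}$. On the fixed arc $\{|z|=1,\ |1-z|\le\tau_1/4\}$, Lemma 4 gives
$$|F(z)-\tilde F(z)|\le(4/\eta)e^{-\ell/4}+2B\,2^{-\nu}\le C2^{-\nu}.$$
As in (ii), it follows that $|F[j]-\tilde F[j]|\le C2^je^{-c\nu}$. Also $\sum_{j>J}F[j]\le Be^{-\tau J}$. Taking $J$ to be a small multiple of $\nu$ in (A.1) proves (A.7). $\square$

**Proof of Theorem 2.** Let $g$ be a real power series with $g(1)=0$, and let $S\ge\max\{1,\sum_j(1+j)|g[j]|\}$. Write $g^+$ and $g^-$ for its coefficientwise positive and negative parts, and define
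$$F^\pm(z)=\Big(1-\frac{\|g\|}{8S}\Big)\frac{3+z}4+\frac{g^\pm(z)}{4S}.\tag{A.8}$$
These are distributions with mean at most $1/2$ and mass at least $7/32$ at one. Their difference is $g/(4S)$. We use them at lag one and put the point mass at zero at all other lags, so that A1 holds. If $G$ satisfies A2 and
$$\|(F^+-F^-)G\|_\infty\le(T\mu)^{-C_0},\tag{A.9}$$
then Lemma 5 bounds the maximal risk over the two parameters below by $\|g\|/(16S)$.

For $\rho>0$, define
$$w(z)=\frac{1+z}{1-z},\qquad V_\rho(z)=\frac\rho{\rho+w(z)}=\frac{\rho(1-z)}{1+\rho+(1-\rho)z}.\tag{A.10}$$
On the unit circle $w$ is purely imaginary. Hence $|V_\rho|^2+|1-V_\rho|^2=1$ there, and so $|V_\rho(1-V_\rho)|\le1/2$.

*(i)* Let $r=\lceil3C_0\log(T\mu)\rceil$. Take $\rho=c_*\mu/r$ and $G$ from Lemma 7. Take $g$ and $S$ from Lemma 6, with $n=\lceil r/\rho+q+2\rceil$. The $q$-th moments of $F^\pm$ are at most $1/2$, so A3 holds.

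On the circle, $|gG|\le|V_\rho(1-V_\rho)|^r\le2^{-r}$, which gives (A.9) by the maximum principle. Lemma 6 gives $\|g\|/S\ge cn^{-q}$. The claim follows because
$$n\le C\big(1+\log^2(T\mu)/\mu\big)\le C\big(1+\log^2T/\mu\big).$$

*(ii)* Let $G(z)=e^{\mu(z-1)}$. It satisfies A4 and, by Chebyshev's inequality, A2. Keep $r$ as in (i). Our choice of $c_0$ and $\mu_0$ ensures $r\le\mu$. Put $\rho=\sqrt{\mu/r}\ge1$, and define $n,g,S$ as in (i) with this $\rho$.

At a point of the circle where $w=ix$, we have $|G|=e^{-2\mu/(1+x^2)}$. If $|x|\le\rho$, then $|G|\le e^{-r}$. If $|x|\ge\rho$, then $|g|\le2^{-r/2}$. Thus (A.9) holds. The claim follows from $n\le C(1+(\log T)^{3/2}/\sqrt\mu)$.

*(iii)* Keep the Poisson $G$, and take $g=((1-z)/2)^k$ and $S=e^{(1+\tau)k}$. Then $\|g\|=1$ and $F^\pm$ satisfy A5. With $y=\sin^2(u/2)$, we have $|gG|(e^{iu})=y^{k/2}e^{-2\mu y}$. Therefore
$$\|(F^+-F^-)G\|_\infty\le e^{-k}\min\{1,k/\mu\}^{k/2}\le e^{-\psi(k)/2},\qquad\psi(x)=x\log(2+\mu/x).$$
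The function $\psi$ is increasing and $\psi(1)\ge\log\mu$. Since $K\le\log T/\log2$, we also have $\psi(K)\ge\frac12\log T$. Moreover, $\psi(Ax)\ge A\psi(x)/(1+\log_2A)$ for $A\ge1$. Hence (A.9) holds for $k=\lceil A(1+K)\rceil$ with a large constant $A$. The lower bound is then $1/(16S)\ge ce^{-CK}$.

In each construction the two parameters share the same $G$, which proves the final assertion. $\square$

**Proof of Corollary 1.** The first and third conditions follow from Theorems 1 and 2, since $K\to\infty$ if and only if $\log T/\log\mu\to\infty$. The second follows in the same way when $\log T\le c_0\mu$. When $\log T>c_0\mu$, Theorem 1(i) bounds the risk by $C(\log T)^{-q}$.

If one of the conditions fails, then the corresponding $n$ or $k$ in the preceding proof is bounded along a subsequence. Along it, $F^+[0]-F^-[0]=g[0]/(4S)$ is bounded away from zero, by Lemma 6 in the first two cases and directly in the third. Lemma 5 then excludes uniformly consistent estimation of $F_1[0]$. $\square$

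**Proof of Theorem 3.** Constants may now depend on $F^\circ$. We treat the shorter cases first.

*(iii)* For sufficiency, reject when $\|\hat F-F^\circ\|>\epsilon/2$ and apply Theorem 1(i) with $q=1$.

For necessity, pass to a subsequence on which $\log T=O(\sqrt\mu)$. Take $G,g,S,n$ from the proof of Theorem 2(i), with $q=\max\{b,1\}$. Then $n$ is bounded, $|g[j]|/S\le(1+j)^{-b}$, and $g$ has a zero of order at least two at one. For a small fixed $\lambda\in(0,1]$, the series $F^\circ+\lambda g/S$ is therefore a distribution with the same mean as $F^\circ$, and it satisfies A1. Its distance from $F^\circ$ is bounded away from zero, while $\|\lambda gG/S\|_\infty\le2^{-r}$. By Lemma 5, $F^\circ$ is not testable.

*(ii)* For sufficiency, choose $\tau$ and $B$ so that $F^\circ$ satisfies A5, and take $\ell$ and $s$ as in (A.6). Reject when
$$\sup_{1-s\le x\le1}|\hat F(x)-F^\circ(x)|>(2/\eta)e^{-\ell/2}.$$
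Inequality (A.6) holds with probability tending to one, uniformly over $\Theta(\mu)$. On that event the test accepts under $H_0$. On the same event, acceptance implies $\|F-F^\circ\|\le Ce^{-cK}$, by (A.7) applied with $F^\circ$ as the light-tailed distribution. This bound is eventually smaller than $\epsilon$.

For necessity, suppose that $T\le\mu^A$ along a subsequence, and fix an integer $\nu>\max\{2,2C_0(A+1)\}$. Choose $\nu+1$ points in the support of $F^\circ$. Divisibility by $(1-z)^\nu$ imposes $\nu$ linear conditions, so some nonzero real polynomial $g$ with exponents among these points is divisible by $(1-z)^\nu$. For a small fixed $\lambda>0$, the series $F^\circ+\lambda g$ is a distribution satisfying A1. With Poisson innovations, the calculation in the proof of Theorem 2(iii) gives $\|gG\|_\infty=O(\mu^{-\nu/2})$. Lemma 5 applies for large $\mu$.

*(i), necessity.* Suppose that $T\le A\mu^{2k}$ along a subsequence. Put $\nu=k+1\ge2$ and $F'=F^\circ+\lambda(z-1)^\nu$. For small $\lambda>0$, this is a distribution satisfying A1. Let
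$$m=\frac\mu{4\nu+2},\qquad\Gamma(z)=\frac1{1+m(1-z)},\qquad G=z^{\lceil\mu/4\rceil}\Gamma^{2\nu+1}.$$
Then A2 holds. For $1\le i\le2\nu+1$, the coefficient $\Gamma^i[j]$ lies between constant multiples of $(1+j)^{i-1}(1+m)^{-i}(m/(1+m))^j$. Hence
$$\sum_j\frac{(\Gamma^{2\nu+1-i}[j])^2}{\Gamma^{2\nu+1}[j]}\le C\sum_j\Gamma^{2\nu+1-2i}[j]=C,\qquad0\le i\le\nu.$$

Let $h^2(P,P')=\sum_j(\sqrt{P[j]}-\sqrt{P'[j]})^2$. We have $(1-z)^\nu\Gamma^{2\nu+1}=m^{-\nu}(1-\Gamma)^\nu\Gamma^{\nu+1}$, and $F^\circ G\ge\eta G$ coefficientwise. Bounding $h^2$ by the chi-square divergence thus gives $h(F^\circ G,F'G)\le C\lambda\mu^{-\nu}$. Convolution does not increase $h$, so the triangle inequality yields
$$h\big((F^\circ)^nG,(F')^nG\big)\le Cn\lambda\mu^{-\nu}.$$

Start both chains from zero at the date given by Lemma 1(b). This changes the total variation distance between the samples by at most $1/4$. Under $F^\circ$, Minkowski's inequality gives
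$$(\mathrm EY_t^2)^{1/2}\le(1-\eta)(\mathrm EY_{t-1}^2)^{1/2}+C\mu,$$
so $\mathrm EY_t^2\le C\mu^2$. If $h_t$ is the Hellinger distance between the two transition distributions at $Y_{t-1}$, then
$$\delta:=\sum_t\mathrm Eh_t^2\le C\lambda^2(T+\mu)\mu^{-2k}\le C(A+1)\lambda^2.$$

Write the likelihood ratio as $\prod_t(1+\zeta_t)^2$, where $1+\zeta_t$ is the square root of the ratio of the transition probabilities. Given the past, $\zeta_t$ has mean $-h_t^2/2$ and second moment at most $h_t^2$. Therefore $\mathrm E\sum_t\zeta_t^2\le\delta$ and $\mathrm E|\sum_t\zeta_t|\le\sqrt\delta+\delta/2$. The likelihood ratio thus tends to one in probability as $\lambda\to0$, uniformly along the subsequence.

The total variation distance between the started chains is the expected positive part of one minus this ratio. It is at most $1/4$ for a small fixed $\lambda$. For the stationary samples, the error probabilities of every test then sum to at least $1/2$.

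*(i), sufficiency.* Let $\nu=k+1$ and $x_i=1-i/\mu$ for $1\le i\le\nu$. Apply Lemma 4 with $s=\nu/\mu$ and with $F^\circ$ as the reference distribution, for which the second term of the bound vanishes. Together with (A.1), this shows that under $H_1$,
$$\max_i|F(x_i)-F^\circ(x_i)|\ge c\epsilon\mu^{-k-1}.$$
For each $x=x_i$ we construct a statistic $\hat\beta$ and a random variable $\beta$ such that, uniformly over $\Theta(\mu)$,
$$\hat\beta-\beta=O_{\mathrm P}(\mu^{-1}T^{-1/2}).\tag{A.11}$$
With probability tending to one, $\beta$ will vanish under $H_0$ and satisfy $|\beta|\ge c|F(x)-F^\circ(x)|$ in general. Since $\mu^{-1}T^{-1/2}=o(\mu^{-k-1})$, it then suffices to reject when one of the $\nu$ values of $|\hat\beta|$ exceeds the geometric mean of these two quantities.

Put $M=\lceil4\mu/\eta^2\rceil$, so that $\mathrm P(Y_0>M)\le\eta/4$. Define
$$y_*=\mathrm E(Y_0\mid Y_0\le M)\le\mu/\eta,\qquad v=\mathrm E\big[(Y_0-y_*)^2\,1\{Y_0\le M\}\big].$$

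*Step 1: $v\ge c\mu$.* By A1, no atom of $F$ exceeds $1-\eta$. The Kolmogorov–Rogozin inequality (Rogozin, 1961) states that no atom of $F^n$ then exceeds $C/\sqrt{n\eta}$. For small $c$ and large $\mu$, it follows that
$$\mathrm P(Y_0\ge\eta\mu,\ |Y_1-y_*|\le c\sqrt\mu)\le\eta/4.$$
By A2, $\mathrm P(Y_0\ge\eta\mu)\ge\eta$. Thus, with probability at least $\eta/2$, both $Y_1\le M$ and $|Y_1-y_*|>c\sqrt\mu$ hold.

*Step 2: $\sigma^2(n):=\operatorname{Var}(x^{Y_1}\mid Y_0=n)\le Cv/\mu^2$ for $n\le M$.* We have
$$\sigma^2(n)=P_{\theta,n}(x)^2\,(e^{\alpha_0+\alpha_1n}-1),$$
where $\alpha_0=\log(G(x^2)/G(x)^2)$ and $\alpha_1=\log(F(x^2)/F(x)^2)$ are nonnegative. For $n\le M$, Jensen's inequality gives $P_{\theta,n}(x)\ge c$, and hence also $\alpha_0+\alpha_1n\le C$. So $\sigma^2(n)$ lies between constant multiples of $\alpha_0+\alpha_1n$. Since $\mathrm P(\eta\mu\le Y_0\le M)\ge\eta/2$,
$$\begin{aligned}\max_{n\le M}\sigma^2(n)&\le C\,\mathrm E[\sigma^2(Y_0)1\{Y_0\le M\}]\le C\,\mathrm E[(x^{Y_1}-x^{y_*})^21\{Y_0\le M\}]\\&\le Cv/\mu^2+C\,\mathrm P(Y_0\le M<Y_1).\end{aligned}$$
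By stationarity, the last probability equals $\mathrm P(Y_1\le M<Y_0)$. Given $Y_0>M$, the variable $Y_1$ stochastically dominates $\mathrm{Bin}(M,\eta)$. The probability is therefore at most
$$\mathrm P(\eta M/2<Y_1\le M)+\mathrm P(\mathrm{Bin}(M,\eta)\le\eta M/2)\le Cv/\mu^2+C/\mu,$$
by Chebyshev's inequality and $\eta M/2-y_*\ge\mu/\eta$. Step 1 absorbs the term $C/\mu$.

*Step 3: the statistic.* Let $I_t=1\{Y_{t-1}\le M\}$ and $U_t=x^{Y_t}/F^\circ(x)^{Y_{t-1}}$. Let $\hat\beta$ be the least squares slope of $U_t$ on $Y_{t-1}$, with an intercept, over the dates with $I_t=1$. Set it to zero if the regression is degenerate. We can write
$$U_t=\varphi(Y_{t-1})+e_t,\qquad\varphi(y)=G(x)\big(F(x)/F^\circ(x)\big)^y.$$
By Step 2 and $F^\circ(x)^{-M}\le C$, the variables $I_te_t$ are martingale differences with conditional variance at most $Cv/\mu^2$.

Let $\beta$ be the slope obtained by replacing $U_t$ with $\varphi(Y_{t-1})$. It is a weighted average of difference quotients of $\varphi$ on $[0,M]$. On that interval $\varphi\ge c$, so its derivative has constant sign and modulus at least $c|F(x)-F^\circ(x)|$. Under $H_0$ the derivative is zero. Thus $\beta$ has the stated properties whenever the regression is nondegenerate.

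Put $\xi_t=(Y_{t-1}-y_*)I_t$, and let a bar denote the average over $1\le t\le T$. Then
$$\hat\beta-\beta=\frac{\overline{\xi e}-\bar\xi\;\overline{Ie}/\bar I}{\overline{\xi^2}-(\bar\xi)^2/\bar I}.$$
We have $\mathrm E\xi_t=0$, $\mathrm E\xi_t^2=v$ and $|\xi_t|\le M$. Lemma 1(c) gives
$$\operatorname{Var}\overline{\xi^2}\le Cv\mu^2\log\mu/T=o(v^2),\qquad\operatorname{Var}\bar\xi=o(v),\qquad\operatorname{Var}\bar I=o(1),$$
where we used Step 1 and $T/\mu^2\to\infty$. The denominator is therefore $v(1+o_{\mathrm P}(1))$. By orthogonality of martingale differences, $\overline{\xi e}=O_{\mathrm P}(v\mu^{-1}T^{-1/2})$ and $\overline{Ie}=O_{\mathrm P}(\sqrt v\,\mu^{-1}T^{-1/2})$. This proves (A.11). $\square$

### A.2 Technical lemmas

**Lemma 1.** *Let $\theta\in\Theta(\mu)$. Let $Y^{(s)}$ be zero at dates $t\le s$ and follow (1) afterwards, with the same driving variables as $Y$.*

*(a) $\mathrm EY_t^{(s)}\le\mathrm EY_t\le\mu/\eta$.*

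*(b) For some $s\in[-C\mu,-p]$ not depending on $\theta$, we have $Y_t=Y_t^{(s)}$ for all $t\ge1-p$ with probability at least $7/8$.*

*(c) If $|\phi|\le1$, then $\operatorname{Var}\big(T^{-1}\sum_{t=1}^T\phi(Z_t)\big)\le CT^{-1}\log\mu\,\big(\mathrm E\phi(Z_0)^2+\mu^{-2}\big)$.*

**Proof.** Induction gives $\mathrm EY_t^{(s)}\le\mu/\eta$. As $s\to-\infty$, $Y_t^{(s)}$ increases to the stationary solution, which proves (a).

The differences $m_t=\mathrm E(Y_t-Y_t^{(s)})$ satisfy $m_t=\sum_ia_im_{t-i}$ for $t>s$. With $\gamma=(1-\eta)^{1/p}$, induction gives
$$\mathrm P(Y_t\ne Y_t^{(s)})\le m_t\le(\mu/\eta)\gamma^{t-s}.$$
Summing over $t\ge1-p$ proves (b).

The process $Y^{(0)}$ is independent of $Z_0$. Hence $|\operatorname{Cov}(\phi(Z_0),\phi(Z_j))|\le\min\{\mathrm E\phi(Z_0)^2,\,C\mu\gamma^j\}$. Using the first bound for $j\le3\log\mu/\log(1/\gamma)$ and the second for larger $j$ proves (c). $\square$

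**Lemma 2.** *Let $\theta\in\Theta(\mu)$ and $i\le p$, and let $\mathbf e_i$ be the $i$-th unit vector. There are $\mathbf n\in\mathbb N^p$ and an integer $1\le d\le2/\eta$ such that $|\mathbf n|\le C\mu$ and*
$$\min\{\pi(\mathbf n),\pi(\mathbf n+d\mathbf e_i)\}\ge c\mu^{-p}.$$

**Proof.** By A1, $F_j[0]\ge\eta$ for every $j$. By A1 and Markov's inequality, $F_1$ gives mass at least $\eta/2$ to $[1,2/\eta]$. Hence $F_1[d]\ge\eta^2/4$ for some $d$ in this interval.

Let $s=t-i$ and $\mathcal E=\{Y_{s-1}\ge1,\ X_{s,1,1}=0\}$. Then $\mathrm P(\mathcal E)\ge\eta^2$. By Markov's inequality and the pigeonhole principle, some $\mathbf n$ with $|\mathbf n|\le C\mu$ satisfies $\mathrm P(\mathcal E,N_t=\mathbf n)\ge c\mu^{-p}$.

Given any past before $s$ with $Y_{s-1}\ge1$,
$$\mathrm P(Y_s=n_i+d\mid\text{past})\ge F_1[d]\;\mathrm P(X_{s,1,1}=0,\ Y_s=n_i\mid\text{past}).$$
In each of the next $i-1$ transitions, raising $Y_s$ by $d$ raises one coordinate of the state by $d$. For all $\mathbf m$ and $j$, we have $P_{\theta,\mathbf m+d\mathbf e_j}\ge\eta^dP_{\theta,\mathbf m}$ coefficientwise. Multiplying these inequalities gives
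$$\pi(\mathbf n+d\mathbf e_i)\ge F_1[d]\,\eta^{dp}\,\mathrm P(\mathcal E,N_t=\mathbf n).\qquad\square$$

**Lemma 3.** *Let $f$ be a difference of two distributions and $H$ a distribution. Suppose that (A.5) holds with $m\ge1$, $1\le d\le2/\eta$ and $\ell>0$. If $\Lambda=\ell^2/m\ge C$, then $|f[j]|\le2e^{-c\sqrt\Lambda}$ for all $j\le c\Lambda$.*

**Proof.** Let $\mathcal A$ be the subset of the circle on which $|H|\ge e^{-\ell/2}$. On $\mathcal A$ we have $|f|\le e^{-\ell/2}$. Applying (A.3) to $f/2$ and to $H$ gives
$$|f(z)|\le2e^{-\ell\omega_z(\mathcal A)/2},\qquad\omega_x(\mathcal A^c)\le\frac2\ell\Big(\log d+m\log\frac1x\Big)\quad(0<x<1).$$
Put $b=8\log(2d)$. Since $\ell\ge\sqrt\Lambda$, we may assume $\ell\ge b$.

Suppose first that $\ell\le8bm$. For $x=e^{-\ell/(8m)}$ we obtain $\omega_x(\mathcal A)\ge1/2$. By (A.2), $\omega_z(\mathcal A)\ge(1-x)/16\ge c\ell/m$ on $|z|=1/2$. Cauchy's estimate gives $|f[j]|\le2^{j+1}e^{-c\Lambda}$, which implies the claim.

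Suppose next that $\ell>8bm$. Taking $x=1/2$ and using (A.2) gives $\omega_0(\mathcal A^c)\le bm/\ell$. Put $h=4bm/\ell<1/2$. By (A.2) again, $\omega_z(\mathcal A)\ge1/2$ on $|z|=1-h$. Cauchy's estimate gives $|f[j]|\le2e^{2hj-\ell/4}$. For $j\le\Lambda/(64b)$, this is at most $2e^{-\ell/8}\le2e^{-\sqrt\Lambda/8}$. $\square$

**Lemma 4.** *Let $F,\tilde F$ be distributions, $\nu\ge1$ an integer and $0<s\le1$. Put $x_i=1-is/\nu$ and $\delta=\max_{0\le i\le\nu}|F(x_i)-\tilde F(x_i)|$. Then, for $|z|\le1$,*
$$|F(z)-\tilde F(z)|\le(11/s)^\nu\delta+2(|1-z|+s)^\nu\sum_j\binom j\nu F[j].$$

**Proof.** Let $f=F-\tilde F$ and denote divided differences by angle brackets. We may assume that $z$ is not a node. Newton's formula reads
$$f(z)=\sum_{r=0}^{\nu-1}f\langle x_1,\dots,x_{r+1}\rangle\prod_{i=1}^r(z-x_i)+f\langle x_1,\dots,x_\nu,z\rangle\prod_{i=1}^\nu(z-x_i).$$
A divided difference of $f$ of order $r$ at consecutive nodes has modulus at most $\delta(2\nu/s)^r/r!$.

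The divided difference of order $\nu$ of $z^j$ is the sum of all $\binom j\nu$ monomials of degree $j-\nu$ in its arguments. Since $F$ has nonnegative coefficients,
$$|F\langle x_1,\dots,x_\nu,z\rangle|\le F\langle x_1,\dots,x_\nu,1\rangle\le\sum_j\binom j\nu F[j].$$
The first of these inequalities also holds for $\tilde F$. As $x_0=1$, it follows that
$$|f\langle x_1,\dots,x_\nu,z\rangle|\le2\sum_j\binom j\nu F[j]+|f\langle x_0,\dots,x_\nu\rangle|.$$
To conclude, use $|z-x_i|\le\min\{2,|1-z|+s\}$ and $\sum_{r\le\nu}(4\nu/s)^r/r!\le(4e/s)^\nu$. $\square$

**Lemma 5.** *There is a constant $C_0$ with the following property. Let $(F,1,\dots,1,G)$ and $(F',1,\dots,1,G)$ belong to $\Theta(\mu)$, and suppose that $\|(F-F')G\|_\infty\le(T\mu)^{-C_0}$. Then the two distributions of the sample are within total variation distance $1/2$. Consequently, the error probabilities of any test sum to at least $1/2$, and any estimator has maximal risk at least $\|F-F'\|/4$.*

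**Proof.** Let $f=(F-F')G$. For every integer $J\ge1$, Markov's inequality gives $\|f\|\le J\|f\|_\infty+2(1+\mu)/J$. Hence $\|f\|\le C(\mu\|f\|_\infty)^{1/2}$. Telescoping gives $\|F^nG-(F')^nG\|\le n\|f\|$.

Start both chains from zero as in Lemma 1(b), and couple them maximally at each step while they agree. The distance between the stationary samples is then at most
$$1/4+(T+C\mu)(\mu/\eta)\|f\|,$$
which is at most $1/2$ for large $C_0$. The two consequences are Le Cam's two-point bounds. $\square$

**Lemma 6.** *Let $\rho>0$, and let $r\ge1$ and $n\ge\max\{r/\rho,q+2\}$ be integers. With $V_\rho$ as in (A.10), put*
$$g=\Big(\frac{1-z}2\Big)^{2n}V_\rho^r,\qquad S=\sum_j(1+j)^q|g[j]|.$$
*Then $1\le\|g\|\le Cn$, $S\le Cn^q\|g\|$ and $g[0]\ge(4e)^{-n}$, where $C$ depends only on $q$.*

**Proof.** The function $g$ is rational with no pole in the closed disc, and $\|g\|_\infty=g(-1)=1$. Hence $\|g\|\ge1$ and $|g[j]|\le1$. Also $g[0]=4^{-n}(1+1/\rho)^{-r}\ge(4e)^{-n}$.

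Suppose that $\rho<1$. Then $g(-z)$ has nonnegative coefficients, so $\|g\|=1$. Its radius of convergence is $(1+\rho)/(1-\rho)>e^{1/n}$. Since $w(-e^{1/n})=-\tanh(1/(2n))$ and $n\rho\ge r$,
$$\sum_j|g[j]|e^{j/n}=g(-e^{1/n})\le e^2\Big(1-\frac1{2n\rho}\Big)^{-r}\le e^3.$$
Thus $S\le Cn^q$.

Suppose that $\rho\ge1$. Take $z_0\ne1$ on the circle and put $\delta=|1-z_0|$. On the disc $|z-z_0|\le\delta^2/8$, we have $3\delta/4\le|1-z|\le5\delta/4$ and
$$|w(z)-w(z_0)|=\frac{2|z-z_0|}{|1-z|\,\delta}\le\frac13.$$
On this disc, therefore, $|V_\rho|^r\le(1-1/(3\rho))^{-r}\le e^n$ and $|g|\le\delta^{2n}e^n$. Cauchy's estimate gives $|g^{(n)}(z_0)|/n!\le(8e)^n$, and by continuity this holds on the whole circle.

It follows that $\binom jn|g[j]|\le(8e)^n$, so $|g[j]|\le(22n/j)^n$ for $j\ge n$. Since $n\ge q+2$,
$$\sum_{j>44n}(1+j)^q|g[j]|\le C2^{-n}n^{q+1}\le C.$$
Splitting the sums that define $\|g\|$ and $S$ at $j=44n$ completes the proof. $\square$

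**Lemma 7.** *There is an absolute constant $c_*>0$ with the following property. For every integer $r\ge1$ and $\rho=c_*\mu/r$, some distribution $G$ satisfies A2 and $|G|\le|1-V_\rho|^r$ on the unit circle.*

**Proof.** We first find absolute constants $\kappa\in(0,1)$ and $M_1$ such that, whenever $k\ge1$ is an integer with $k\rho\le\kappa$, some distribution $G_k$ has mean at most $M_1$ and satisfies $|G_k|\le|1-V_\rho|^k$ on the circle. Constants in this construction are absolute.

Put $W=(1-V_\rho)^k$. At $z=e^{iu}$ we have $W=(1+\rho\zeta)^{-k}$, where $\zeta=-i\tan(u/2)$. Since $|1+\rho\zeta|\ge1$, the first three derivatives of $W$ in $\zeta$ are bounded by $6\kappa$, and $|W-1|\le\kappa|\zeta|$. The $j$-th derivative of $\zeta$ in $u$ is bounded by $C|1+z|^{-j-1}$ for $0\le j\le3$. The chain rule gives
$$|W-1|\le C\kappa|1+z|^{-1},\qquad|d^jW/du^j|\le C\kappa|1+z|^{-2j}\quad(j=1,2,3).$$

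Let $U=((1+z)/2)^6$ and $\Phi=U(W-1)$. By the product rule, $\Phi$ and its third derivative in $u$ are bounded by $C\kappa$ on the circle. As $\Phi$ is rational with no pole in the closed disc, integration by parts gives $|\Phi[j]|\le C\kappa(1+j)^{-3}$.

Let $A$ be the distribution with $A[j]$ proportional to $(1+j)^{-3}$. Then
$$|(A\Phi)[j]|\le C\kappa(1+j)^{-3},\qquad(AU)[j]\ge A[j]/64.$$
For small $\kappa$, the series $G_k=AUW=AU+A\Phi$ therefore satisfies $0\le G_k[j]\le2(AU)[j]$. Also $G_k(1)=1$ and $|G_k|\le|W|$ on the circle. Its mean is at most twice that of $AU$, which we take as $M_1$.

Now let $r$ and $\rho$ be arbitrary. If $\rho\le\kappa$, put $k=\lfloor\kappa/\rho\rfloor$ and $\tilde G=G_k^{\lceil r/k\rceil}$. If $\rho>\kappa$, put $\rho'=\max\{\rho,1\}$ and
$$\tilde G=(1-V_{\rho'})^r=\Big(\frac{1+z}{1+\rho'-(\rho'-1)z}\Big)^r,$$
which is a distribution with mean $r\rho'/2$. In both cases $|\tilde G|\le|1-V_\rho|^r$ on the circle, and the mean of $\tilde G$ is at most $M_2(1+r\rho)$ for an absolute constant $M_2$.

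Take $c_*=1/(4M_2)$ and $G=z^{\lceil\mu/4\rceil}\tilde G$. This distribution is supported on $[\mu/4,\infty)$. Its mean is at most $\mu/2+M_2+1$, which is at most $\mu$ for $\mu\ge\mu_0$. $\square$
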